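# Bayesian consistency of kernel mixtures under arbitrary hyperpriors, and its exceptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study kernel mixture priors on $\mathbb R^d$ whose locations are drawn independently from a base measure $G$, while the weights and bandwidths have an arbitrary joint prior. The kernel may be any density, and the true density is assumed to lie in the Kullback-Leibler support. If the components share a scalar bandwidth, the posterior is strongly Hellinger consistent unless the true distribution is $G$ itself. If they share a bandwidth matrix, the only possible exceptions are the convolutions of $G$ with singular linear images of the kernel. If each component has its own scalar bandwidth, the only possible exceptions are the distributions that dominate a positive multiple of $G$. For the normal kernel we show, under mild side conditions, that all these exceptions occur. With a shared bandwidth, a law of weights summing to one rules out all exceptions if and only if the probability that $n$ observations form $n$ clusters decays exponentially. For normal mixtures with a shared bandwidth and a non-exceptional true density with stretched exponential tails, the prior mass condition alone gives a contraction rate, up to a logarithmic factor.

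**Keywords:** Hellinger consistency, posterior distribution, species sampling mixture, hyperprior, contraction rate.

**AMS classification:** 62G07, 62G20, 62F15.

## 1 Introduction

Let $X_1,X_2,\dots$ be independent observations from a Lebesgue density $f_0$ on $\mathbb R^d$. We write $F$ and $F_0$ for the measures with densities $f$ and $f_0$, and put

$$H(f,g)=\|\sqrt f-\sqrt g\|_2,\qquad K(f,g)=\int f\log\frac fg,\qquad A_\varepsilon=\{f:H(f_0,f)\ge\varepsilon\}.$$

For a prior $\Pi$, the posterior probability of an event $\Omega$ is

$$\Pi_n(\Omega)=\frac{I_n(\Omega)}{I_n},\qquad I_n(\Omega)=\int_\Omega R_n(f)\,d\Pi,\qquad R_n(f)=\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)},$$

where $I_n$ is the integral over the whole parameter space. The event may involve latent parameters as well as $f$.

The posterior is *strongly consistent* if $\Pi_n(A_\varepsilon)\to0$ almost surely for each $\varepsilon>0$. It is *exponentially consistent* if for each $\varepsilon>0$ there is $b>0$ such that, almost surely, $\Pi_n(A_\varepsilon)\le e^{-bn}$ for all large $n$. The density $f_0$ is in the *Kullback-Leibler support* of $\Pi$ if $\Pi(K(f_0,f)<\delta)>0$ for every $\delta>0$.

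Kullback-Leibler support gives weak consistency (Schwartz, 1965), but not strong consistency (Barron, Schervish and Wasserman, 1999). Sufficient supplements have been given in terms of sieves by Barron et al. (1999) and Ghosal, Ghosh and Ramamoorthi (1999), and in terms of summable coverings by Walker (2004). Xing and Ranneby (2008) unified the two approaches through the Hausdorff $\alpha$-entropy.

The principal application of this theory is to normal mixtures. There it requires that small bandwidths be exponentially improbable and that the mixing distribution have restricted tails; see also Lijoi, Prünster and Walker (2005). Bariletto and Walker (2026) recently removed the second requirement in dimension one. They removed the first for a conjugate base measure that collapses to a point as the bandwidth tends to zero. Their results do not cover an unrestricted bandwidth prior combined with an ordinary base measure.

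In this paper we determine what happens when the prior on the weights and bandwidths is not restricted at all. We keep only the feature common to Dirichlet and Pitman-Yor mixtures, mixtures of finite mixtures and all other species sampling mixtures, namely that the locations are independent draws from a base measure. Kullback-Leibler support then implies exponential consistency outside an explicit set of densities. For a fixed base measure and a shared scalar bandwidth, this set has at most one element. For a shared bandwidth the same argument gives contraction rates.

The phenomenon has a precedent in binary regression. Diaconis and Freedman (1993) and Coram and Lalley (2006) showed that certain step function priors are consistent without a tail condition on the number of steps, except at the prior mean. Their proofs analyse the marginal likelihood of the particular model.

Our method rests on an elementary identity. If the weights $p_j$ and the bandwidth are given, then for every set $D$

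$$F(D)-E\,F(D)=\sum_jp_jY_j, \tag{1}$$

where the $Y_j$ are independent, centred and bounded. When the bandwidth is very small, the $m$ heaviest components form spikes, and a sample of size $O(m)$ detects them unless their total weight is negligible. The remaining weights are at most $1/m$. By (1), the prior probability that they move $F$ away from its mean is exponentially small in $m$. Hence, at subexponential prior cost, such a mixture can imitate only its own mean.

Section 2 recalls the closest earlier theorems and states the main results. Section 3 applies them to familiar priors, and Section 4 contains closing remarks. The longer proofs are in the Appendix.

## 2 Consistency of mixture posteriors

Let $\phi$ be any probability density on $\mathbb R^d$. For a nonsingular matrix $S$ put $\phi_S(x)=|\det S|^{-1}\phi(S^{-1}x)$, and write $\phi_\sigma$ when $S=\sigma I$. We first recall two results on the random density $\phi_\sigma*P$, both for $d=1$ and the standard normal kernel.

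**Theorem A.** (Xing and Ranneby, 2008) *Let $\sigma$ be bounded and independent of $P$, let $f_0$ be in the Kullback-Leibler support, and let $\beta>0$. Suppose that for each $\delta>0$ there are $a_n\nearrow\infty$ and $\sigma_n\searrow0$, with $a_n/\sigma_n\le\beta n$, such that the prior probabilities of $\{P[-a_n,a_n]<1-\delta\}$ and $\{\sigma<\sigma_n\}$ decay exponentially. Then the posterior is strongly consistent.*

**Theorem B.** (Bariletto and Walker, 2026) *Let $f_0$ be in the Kullback-Leibler support, with $\int\log(1+|x|)\,dF_0<\infty$. The posterior is strongly consistent in each of the following cases.*

(i) *The prior probability of $\{\sigma<cn^{-r}\}$ decays exponentially for some $c>0$ and $0<r<1$.*

(ii) *The law of $\sigma$ has full support and, given $\sigma$, $P$ is a Dirichlet process with base measure $N(\mu_0,\sigma^2/\kappa_0)$.*

Bariletto and Walker point out that (ii) extends to other species sampling weights with the same base measure. We consider two more general models.

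**Model I (shared bandwidth).** The hyperparameter $\lambda=(p,S,G)$ consists of weights $p_1\ge p_2\ge\dots\ge0$ with $\sum p_j\le1$, a nonsingular matrix $S$ and a probability measure $G$. It has an arbitrary law $\rho$. Given $\lambda$, the locations $Z_1,Z_2,\dots$ are independent with law $G$, and

$$f=\phi_S*P,\qquad P=\sum_jp_j\delta_{Z_j}+\Big(1-\sum_jp_j\Big)G .$$

The weights are called *proper* if they sum to one.

**Model II (individual bandwidths).** The hyperparameter $\lambda=(p_j,s_j)_{j\ge1}$ consists of proper weights and scalars $s_j>0$, and has an arbitrary law $\rho$. The locations are independent with a fixed law $G$ and are independent of $\lambda$. The density is

$$f(x)=\sum_jp_j\,\phi_{s_j}(x-Z_j).$$

**Definition.** *In Model I, let $\bar F_\lambda$ be the measure with density $\phi_S*G$. Define the resolution of $S$ by*

$$\kappa(S)=\prod_{i=1}^d\max(1,\sigma_i^{-1}),$$

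*where $\sigma_1,\dots,\sigma_d$ are the singular values of $S$. Consider $n$ independent draws, each of which selects the index $j$ with probability $p_j$ and no index with the remaining probability. Let $\pi_n(p)$ be the probability that no index is selected twice, and put $\pi_n=\int\pi_n(p)\,d\rho$.*

*We say that $f_0$ satisfies condition* (C) *if there are a weak neighbourhood $V$ of $F_0$ and $c>0$ such that, for all large $m$,*

$$\int_{\{\kappa(S)>m,\ \bar F_\lambda\in V\}}\pi_m(p)\,\rho(d\lambda)\le e^{-cm}.$$

Thus (C) fails only if three things can happen together at subexponential cost: the resolution is high, all clusters are singletons, and the conditional mean is close to the truth.

Our basic tool is the following lemma. For a class $\mathcal D$ of Borel sets put $\|F-F_0\|_{\mathcal D}=\sup_{D\in\mathcal D}|F(D)-F_0(D)|$. We abbreviate Vapnik-Chervonenkis to VC.

**Lemma 1.** *Let $\Omega_m$ be events. Suppose that there are $\delta,c,C>0$ and countable classes $\mathcal D_m$ of VC dimension at most $Cm$ such that, for all large $m$,*

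$$\Pi\big(\Omega_m\cap\{\|F-F_0\|_{\mathcal D_m}<\delta\}\big)\le e^{-cm}.$$

*Then there are $b,M>0$ such that $F_0^n\big(I_n(\Omega_m)>e^{-bm}\big)\le e^{-bm}$ for all large $m$ and all $n\ge Mm$.*

This is a form of the testing argument of Barron (1988, 1989). It is essential for us that no relation is required between $C$ and $c$. Xing and Ranneby (2008) obtained the corresponding freedom for entropy bounds by letting $\alpha$ tend to one, and this is why $\beta$ is unrestricted in Theorem A.

We now state the main results.

**Theorem 1.** *In Model I, suppose that $f_0$ is in the Kullback-Leibler support and satisfies* (C). *Then the posterior is exponentially consistent.*

**Corollary 1.** *In Model I, each of the following implies* (C), *and hence exponential consistency if $f_0$ is in the Kullback-Leibler support.*

(a) *There are $m_0$ and a weak neighbourhood $V$ of $F_0$ with $\rho(\kappa(S)>m_0,\ \bar F_\lambda\in V)=0$.*

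(b) *The sequence $\pi_n$ decays exponentially.*

(c) *The sequence $\rho(\kappa(S)>n)$ decays exponentially.*

This is immediate from the definition. Taking $p=0$ and $G=P$ shows that (c) applies to an arbitrary joint prior on $(S,P)$. It therefore contains Theorem A and Theorem B(i). In Theorem B(ii), $\bar F_\lambda$ tends to a point mass as $\sigma\to0$, so (a) holds. In neither case is a moment condition on $f_0$ needed.

**Corollary 2.** *In Model I, let $G$ be fixed and let $(p,S)$ have any law. Let $Z\sim G$ and $\xi\sim\phi$ be independent. Then* (C) *holds unless $F_0$ is the law of $Z+S_0\xi$ for a singular matrix $S_0$. If the bandwidth is scalar,* (C) *holds unless $F_0=G$. At every other $f_0$ in the Kullback-Leibler support the posterior is exponentially consistent.*

*Proof.* If (a) fails, there are matrices $S_k$ with $\kappa(S_k)\to\infty$ such that $Z+S_k\xi$ converges in law to $F_0$. Then $S_k\xi$ is tight. Since $S\xi\neq0$ almost surely for every matrix $S\ne0$, the sequence $S_k$ is bounded. Any limit point $S_0$ is singular, and $S_0=0$ in the scalar case. □

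For rates we assume that $\varepsilon_n\to0$, $n\varepsilon_n^2\to\infty$ and

$$F_0^n\big(I_n\ge e^{-n\varepsilon_n^2}\big)\to1. \tag{2}$$

By Lemma 8.1 of Ghosal, Ghosh and van der Vaart (2000), (2) holds with $\sqrt3\,\varepsilon_n$ in place of $\varepsilon_n$ under the usual prior mass condition

$$\Pi\Big(K(f_0,f)\le\varepsilon_n^2,\ \int f_0\log^2\frac{f_0}f\le\varepsilon_n^2\Big)\ge e^{-n\varepsilon_n^2}. \tag{3}$$

**Theorem 2.** *In Model I, assume* (C) *and* (2). *There is a constant $M$ for which the following limits hold in probability.*

(i) *For any kernel, $\Pi_n\big(\kappa(S)>Mn\varepsilon_n^2\big)\to0$.*

(ii) *If $\phi$ is standard normal and $F_0(|x|>r)\le\exp(-r^\tau)$ for some $\tau>0$ and all large $r$, then*

$$\Pi_n\Big(H(f_0,f)\ge M\varepsilon_n(\log n)^{(d+1+d/\tau)/2}\Big)\to0 .$$

The bound in (i) is the one that an exponential tail of the bandwidth prior is normally used to enforce. Under (C) the posterior satisfies it without such a tail.

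**Theorem 3.** *In Model II, suppose that $f_0$ is in the Kullback-Leibler support and that there is no $t>0$ with $F_0\ge tG$. Then the posterior is exponentially consistent.*

The next theorem shows that the exceptions in these results are real.

**Theorem 4.** *Let $\phi$ be standard normal. In each case below there is a hyperprior of the stated kind such that $f_0$ is in the Kullback-Leibler support and $\limsup_n\Pi_n(A_\varepsilon)=1$ almost surely for some $\varepsilon>0$.*

(i) *In Model I, let $F_0=G$ be uniform on $[0,1]^d$, and fix any law of proper weights with $\limsup_n\pi_n^{1/n}=1$. The hyperprior has this law of weights and an independent scalar bandwidth.*

(ii) *In Model I with a fixed $G$, suppose that $F_0=G*N(0,\Sigma_0)$ with $\Sigma_0$ singular. Let $\rho'$ be a hyperprior whose prior has $f_0$ in its Kullback-Leibler support and has no atom at $f_0$. The new hyperprior has the same $G$ and satisfies $\rho\ge\rho'/2$. If $\Sigma_0=0$ and $\rho'$ uses scalar bandwidths, so does $\rho$.*

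(iii) *In Model II, suppose that $G$ has full support, that $K(f_0,\phi)<\infty$, and that $F_0\ge tG$ for some $t>0$. The hyperprior produces only finite mixtures.*

Combining Corollary 1(b) with Theorem 4(i) gives an exact criterion on the weights.

**Corollary 3.** *For a law of proper weights the following are equivalent.*

(i) *Every prior in Model I with this law of weights is strongly consistent at every density in its Kullback-Leibler support.*

(ii) $\limsup_n\pi_n^{1/n}<1$.

## 3 Illustrations

### 3.1 Pitman-Yor mixtures and mixtures of finite mixtures

The partition probabilities used in this section can be found in Pitman (2006) and Miller and Harrison (2018).

For Pitman-Yor weights with discount $0\le a<1$ and concentration $\theta>-a$,

$$\pi_n=\prod_{i=1}^{n-1}\frac{\theta+ia}{\theta+i},$$

so $\pi_n^{1/n}\to a$. Model I is then consistent on its whole Kullback-Leibler support. This holds for every kernel, every dimension, and every prior on the bandwidth matrix and the base measure.

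If $\theta\ge0$ and the discount is given a uniform hyperprior, then $\pi_n\ge\int_0^1a^{n-1}da=1/n$. The criterion of Corollary 3 fails, although Corollary 2 still applies.

Next let the number $J$ of components be random, with Dirichlet$(\gamma,\dots,\gamma)$ weights given $J$. Then

$$\pi_n=E\prod_{i=0}^{n-1}\frac{\gamma(J-i)_+}{\gamma J+i},$$

and for every $L>1$

$$\Big(\frac{\gamma(L-1)}{\gamma L+1}\Big)^n\Pr(J\ge Ln)\le\pi_n\le\Pr(J\ge n).$$

So the criterion holds exactly when $J$ has an exponential tail. With a fixed base measure and a scalar bandwidth, that tail is needed only at $F_0=G$.

### 3.2 Location-scale mixtures with a heavy-tailed base measure

Let $G$ be a Cauchy distribution in Model II. A distribution with a finite mean cannot dominate a positive multiple of $G$. By Theorem 3, the posterior is consistent at every $f_0$ in the Kullback-Leibler support that has a finite mean, whatever the joint prior on weights and scales. If $G$ has an atom, however small, the conclusion holds on the whole Kullback-Leibler support.

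Light tails can have the opposite effect. Take the normal kernel, $G=N(0,1)$ and $F_0=N(\mu,v)$ with $v>1$. Then $F_0\ge tG$ for some $t>0$, and by Theorem 4(iii) some hyperprior is inconsistent in spite of Kullback-Leibler support. Thus a heavy-tailed base measure, which sieve conditions usually exclude, protects against a poor choice of the remaining priors.

### 3.3 Adaptive rates

The adaptive rates of Kruijer, Rousseau and van der Vaart (2010), Shen, Tokdar and Ghosal (2013) and Scricciolo (2014) are proved under exponential-type upper bounds on prior tails. Under (C), Theorem 2 lets us work with lower bounds only.

Let $\beta>0$ and let $l$ be the largest integer smaller than $\beta$. Call $f_0$ *$\beta$-smooth* if it has partial derivatives up to order $l$ and there are a function $L$ and positive constants $\tau_0,\tau,\eta,c,C$ such that:

- $|D^kf_0(x+y)-D^kf_0(x)|\le L(x)e^{\tau_0|y|^2}|y|^{\beta-l}$ whenever $|k|=l$;
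- $(L/f_0)^{(2\beta+\eta)/\beta}$ and $(|D^kf_0|/f_0)^{(2\beta+\eta)/|k|}$, for $1\le|k|\le l$, are $F_0$-integrable;
- $f_0(x)\le C\exp(-c|x|^\tau)$ for large $|x|$.

Let $\Pi'$ be the Dirichlet location mixture of normals with total mass one, a nondegenerate normal base measure $G'$, and an independent covariance with law $\mu'$. For $d\ge2$ take $\mu'$ to be inverse Wishart. For $d=1$ take it to be the law of $\sigma^2$ with $\sigma$ inverse gamma. By Theorem 4 of Shen et al. (2013), $\Pi'$ satisfies (3) at each $\beta$-smooth $f_0$ with $\varepsilon_n=n^{-\beta/(2\beta+d)}(\log n)^{t_0}$ for some $t_0$.

For proper weights, let $q(n_1,\dots,n_k)$ be the prior probability that $n$ draws induce a given partition with block sizes $n_1,\dots,n_k$.

**Theorem 5.** *In Model I, let $\phi$ be standard normal, let $G$ be fixed, and let the weights be proper and independent of $SS^T\sim\mu$. Suppose that $G\ge bG'$ and $\mu\ge b\mu'$ for some $b>0$. Suppose also that for some $C$ and all partitions with $n\ge2$,*

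$$q(n_1,\dots,n_k)\ge n^{-Ck}\,\frac{n_1!\cdots n_k!}{n!}. \tag{4}$$

*If $f_0$ is $\beta$-smooth and satisfies* (C), *then for some $t$*

$$\Pi_n\big(H(f_0,f)\ge n^{-\beta/(2\beta+d)}(\log n)^t\big)\to0\quad\text{in probability}.$$

To check (4), write $(x)_r$ for the rising factorial. For the two families of Section 3.1 we have, respectively,

$$q=\frac{\prod_{i=1}^{k-1}(\theta+ia)\prod_j(1-a)_{n_j-1}}{(\theta+1)_{n-1}},\qquad q\ge\Pr(J=k)\,\frac{k!\prod_j(\gamma)_{n_j}}{(k\gamma)_n}.$$

For $x>0$ and $r\geq1$ we have $x(r-1)!\le(x)_r\le r!\,(r+1)^{\lceil x\rceil}$. Hence (4) holds for all Pitman-Yor weights. It also holds for mixtures of finite mixtures whenever $\Pr(J=k)\ge(2k)^{-Ck}$ for all $k$.

For example, take $d=1$, $\Pr(J=k)\propto k^{-2}$, a half-Cauchy bandwidth and a Cauchy base measure. None of these three priors has a finite mean. Condition (C) holds by Corollary 2, and the posterior attains the rate of Theorem 5 at every $\beta$-smooth density, for all $\beta>0$.

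## 4 Discussion

The exceptional sets above refer to the worst hyperprior. The hyperpriors in Theorem 4 are constructed for the purpose, and we do not claim that a familiar heavy-tailed hyperprior is inconsistent at an exceptional density.

Our models allow a shared bandwidth matrix or individual scalar bandwidths, but not individual matrices. The proofs recognise $m$ components by a class of sets of VC dimension $O(m)$, and we have no such class for thin components with unrelated orientations. We have not obtained rates in Model II, and we have not tried to optimise the logarithmic factors in Theorems 2 and 5.

## Appendix

*Proof of Lemma 1.* Let $\mathbb F_n$ be the empirical measure. Under any $F^n$, the expectation of $\|\mathbb F_n-F\|_{\mathcal D_m}$ is at most a universal constant times $\sqrt{Cm/n}$ (Devroye and Lugosi, 2001, Chapters 3 and 4). Choose $M\ge1$ so that this is at most $\delta/4$ for $n\ge Mm$. The bounded differences inequality gives

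$$F^n\big(\|\mathbb F_n-F\|_{\mathcal D_m}\ge\delta/2\big)\le e^{-n\delta^2/8}.$$

Put $E_n=\{\|\mathbb F_n-F_0\|_{\mathcal D_m}<\delta/2\}$. Then $F_0^n(E_n^c)\le e^{-n\delta^2/8}$, and $F^n(E_n)\le e^{-n\delta^2/8}$ whenever $\|F-F_0\|_{\mathcal D_m}\ge\delta$. By Fubini's theorem,

$$E\big[I_n(\Omega_m)1_{E_n}\big]\le\int_{\Omega_m}F^n(E_n)\,d\Pi\le e^{-n\delta^2/8}+e^{-cm}.$$

Markov's inequality completes the proof, with $b=\frac13\min(c,\delta^2/8)$. □

We shall use two classes of sets. The *cells* of a nonsingular matrix $B$ are the sets $B(k+[0,1)^d)$, $k\in\mathbb Z^d$.

- For a ball $Q$ centred at the origin and $t>1$, let $\mathcal P(Q,t)$ consist of all sets $Q\cap D$, where $D$ is a union of cells of one matrix $B$ with $\|B\|\le1$ and $|\det B|\ge1/t$.
- Let $\mathcal T(k)$ consist of all sets that belong to an algebra generated by at most $k$ dyadic cubes.

The class $\mathcal T(k)$ is countable. When applying Lemma 1 to $\mathcal P(Q,t)$ we restrict $B$ to rational entries. This does not change $\|F-F_0\|_{\mathcal P(Q,t)}$, because $F$ and $F_0$ have densities. Recall also that the union of two classes of VC dimensions $v_1$ and $v_2$ has VC dimension at most $v_1+v_2+1$.

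**Lemma 2.** *The VC dimension of $\mathcal P(Q,t)$ is at most $C_Qt$, and that of $\mathcal T(k)$ is at most $Ck$.*

*Proof.* Take $N$ points in $Q$. The singular values of $B$ lie in $[1/t,1]$, so the coordinates of $B^{-1}x$ are $O(t)$ on $Q$. The allocation of the points to cells is therefore determined by the position of each row of $B^{-1}$ relative to $O(Nt)$ hyperplanes in $\mathbb R^d$. This leaves at most $(CNt)^{d^2}$ allocations. By a volume comparison, at most $Ct$ cells meet $Q$. The class thus picks out at most $(CNt)^{d^2}2^{Ct}$ subsets, which is less than $2^N$ when $N$ is a large multiple of $t$.

Any two dyadic cubes are nested or disjoint. Hence they have at most $2N$ distinct traces on $N$ points, and $k$ of them generate an algebra with at most $k+1$ atoms. For $N\ge k$, the class $\mathcal T(k)$ picks out at most $(2eN/k)^k2^{k+1}$ subsets. This is less than $2^N$ when $N$ is a large multiple of $k$. □

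We need two elementary inequalities. Let $T_Bu$ be the function obtained by averaging $u$ over the cells of $B$. Two points of one cell differ by an element of $B[-1,1]^d$, so

$$\|u-T_Bu\|_1\le2^d\sup_{y\in B[-1,1]^d}\|u(\cdot+y)-u\|_1. \tag{5}$$

Next, suppose that $F_0(Q^c)\le\gamma$, that $\int_Q|f-f_0-v|\le\gamma$ for a function $v$, and that $Q$ and $Q\cap\{v>0\}$ belong to $\mathcal D$. Then

$$H(f_0,f)^2\le\|f-f_0\|_1\le4\gamma+4\|F-F_0\|_{\mathcal D}. \tag{6}$$

Indeed, put $\Delta=\|F-F_0\|_{\mathcal D}$, and let $\chi$ equal $1$ on $\{v>0\}$ and $-1$ elsewhere. Then

$$\int_Q|f-f_0|\le\int_Q\chi\,(f-f_0)+2\gamma\le3\Delta+2\gamma,\qquad\int_{Q^c}|f-f_0|\le2\gamma+\Delta.$$

This is the Scheffé set argument of Devroye and Lugosi (2001).

**Lemma 3.** *Let $f=\phi_S*P$, where $P$ is any probability measure. For each $\eta>0$ and each statement below, there are $Q$, $L>1$ and $\delta>0$, not depending on $S$, $P$ or $m\ge1$, for which the statement holds.*

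(i) *If $\kappa(S)\le m$ and $\|F-F_0\|_{\mathcal P(Q,Lm)}<\delta$, then $H(f_0,f)<\eta$.*

(ii) *If $\kappa(S)>Lm$ and $\|F-F_0\|_{\mathcal P(Q,Lm)}<\delta$, then $P$ gives mass less than $\eta$ to every set of at most $m$ points.*

*Proof.* Write $S=U\operatorname{diag}(\sigma_i)U'$ with $U,U'$ orthogonal, and put $\bar S=U\operatorname{diag}(\sigma_i\wedge1)$. Then

$$\|\bar S\|\le1,\qquad\|S^{-1}\bar S\|\le1,\qquad|\det\bar S|=1/\kappa(S). \tag{7}$$

(i) Put $\gamma=\delta=\eta^2/8$ and choose $Q$ with $F_0(Q^c)\le\gamma$. Let $B=h\bar S$ with $0<h<1$. For $y\in B[-1,1]^d$, both $|y|$ and $|S^{-1}y|$ are at most $h\sqrt d$. Moreover,

$$\|f(\cdot+y)-f\|_1\le\|\phi(\cdot+S^{-1}y)-\phi\|_1.$$

By (5) and the continuity of translation in $L^1$, we can choose $h$, depending only on $\phi$, $f_0$ and $\gamma$, so that $v=T_B(f-f_0)$ satisfies $\|f-f_0-v\|_1\le\gamma$. Take $L=h^{-d}$ and apply (6).

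(ii) Put $\delta=\eta/8$. Choose the radius $R$ of $Q$ so that $F_0(Q^c)\le\delta$ and $\int_Q\phi\ge1/2$. Since $\kappa(S)>Lm>1$, there are $b_i\in[\sigma_i\wedge1,1]$ with $\prod b_i=1/(Lm)$. Put $B=U\operatorname{diag}(b_i)$.

For any $z$, the set $Q\cap(z+SQ)$ has width at most $2R(\sigma_i\wedge1)\le2Rb_i$ along the $i$th column of $U$. It therefore meets at most $(2R+2)^d$ cells. Given $z_1,\dots,z_m$, let $D$ be the intersection of $Q$ with the union of all the corresponding cells. Then $D\in\mathcal P(Q,Lm)$, and its volume is at most $(2R+2)^d/L$.

By absolute continuity we may choose $L$ so large that every set of at most this volume has $F_0$-measure at most $\delta$. The set $D\cup Q^c$ contains each $z_j+SQ$, so

$$\tfrac12P\{z_1,\dots,z_m\}\le F(D)+F(Q^c)<4\delta=\eta/2.\qquad\square$$

*Proof of Theorem 1.* Let $V$ and $c$ be as in (C). Bounded continuous functions are uniform limits of simple functions. So there are Borel sets $D_1,\dots,D_l$ and $\eta>0$ such that every probability measure within $3\eta$ of $F_0$ on each $D_i$ belongs to $V$. Decrease $\eta$ so that $1-\eta\ge e^{-c/2}$. Take $Q$, $L$ and $\delta\le\eta$ from Lemma 3(ii), and put

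$$\mathcal D_m=\mathcal P(Q,Lm)\cup\{D_1,\dots,D_l\},\qquad W_m=\{\kappa(S)>Lm,\ \|F-F_0\|_{\mathcal D_m}<\delta\}.$$

On $W_m$ we have $p_1+\dots+p_m<\eta$. Each of $m$ successive draws then avoids the indices already selected with conditional probability at least $1-\eta$. Hence $\pi_m(p)\ge e^{-cm/2}$ on $W_m$.

Put $Y_{ij}=\int_{D_i}\phi_S(x-Z_j)\,dx-\bar F_\lambda(D_i)$, so that

$$F(D_i)-\bar F_\lambda(D_i)=\sum_jp_jY_{ij}.$$

Given $\lambda$, the variables $Y_{i1},Y_{i2},\dots$ are independent and centred, and take values in an interval of length one. Also $\sum_{j>m}p_j^2\le p_m\le1/m$. By Hoeffding's inequality, outside an event of prior probability at most $2le^{-2\eta^2m}$ we have $|\sum_{j>m}p_jY_{ij}|\le\eta$ for all $i$.

On the part of $W_m$ outside this event, $|\bar F_\lambda(D_i)-F_0(D_i)|\le\delta+2\eta\le3\eta$ for all $i$, and so $\bar F_\lambda\in V$. Markov's inequality and (C) now give, for large $m$,

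$$\Pi(W_m)\le2le^{-2\eta^2m}+\rho\big(\kappa(S)>m,\ \bar F_\lambda\in V,\ \pi_m(p)\ge e^{-cm/2}\big)\le2le^{-2\eta^2m}+e^{-cm/2}.$$

By Lemmas 1 and 2 there are $b,M_0>0$ such that

$$F_0^n\big(I_n(\kappa(S)>Lm)>e^{-bm}\big)\le e^{-bm}\qquad\text{for large }m\text{ and }n\ge M_0m. \tag{8}$$

Now let $\varepsilon>0$ and $\Omega_m=A_\varepsilon\cap\{\kappa(S)\le Lm\}$. By Lemmas 2 and 3(i), the hypothesis of Lemma 1 holds for $\Omega_m$, the event in that hypothesis being empty. Combine the resulting bound with (8), taking $m=\lfloor n/M_1\rfloor$ for a large constant $M_1$. The Borel-Cantelli lemma gives $b'>0$ such that, almost surely, $I_n(A_\varepsilon)\le e^{-b'n}$ for all large $n$.

Kullback-Leibler support implies that, almost surely, $I_n\ge e^{-b'n/2}$ for all large $n$ (Barron et al., 1999, Lemma 4). The theorem follows. □

*Proof of Theorem 2.* The bound (8) used only (C). Apply it with $m=\lceil2n\varepsilon_n^2/b\rceil$, which tends to infinity and is $o(n)$. Together with (2) this proves (i).

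For (ii), take an integer $m=O(n\varepsilon_n^2)$ such that $\Pi_n(\kappa(S)>m)\to0$. For large $n$ we have $m\le n$. Let $Q$ be the ball of radius $R=(2\log n)^{1/\tau}$, so that $F_0(Q^c)\le n^{-2}$.

We first divide the event $\{\kappa(S)\le m\}$ into few classes of small diameter in $L^1(Q)$; compare Ghosal and van der Vaart (2001). Round the entries of $\bar S/2$ to multiples of $1/(4dm)$, obtaining a matrix $B$. There are at most $(Cm)^{d^2}$ possibilities. Since $\|\bar S^{-1}\|\le m$, the singular values of $\bar S^{-1}B$ lie in $[1/4,3/4]$. By (7),

$$\|B\|\le1,\qquad\|S^{-1}B\|\le1,\qquad|\det B|\ge4^{-d}/m .$$

Hence at most $CmR^d$ cells meet $Q$.

For the cell with index $k$, the function $y\mapsto f(B(k+y))$ extends to an entire function on $\mathbb C^d$. Its modulus is at most $m\exp(|\operatorname{Im}y|^2/2)$, and so at most $me^{2d}$ on the polydisc of radius two. By Cauchy's estimate, its Taylor coefficient with multi-index $\nu$ has modulus at most $me^{2d}2^{-|\nu|}$. Truncate the series at degree $C\log n$ and round the coefficients to multiples of $n^{-4}$. For large $n$ the error on $[0,1)^d$ is at most $n^{-3}$.

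Classify the parameters by $B$ and by these rounded coefficients. There are at most

$$\exp\big(CmR^d(\log n)^{d+1}\big)$$

classes, and two densities in one class are within $2n^{-3}\operatorname{vol}(Q)\le n^{-2}$ in $L^1(Q)$.

Let $\Omega$ be a nonempty intersection of a class with $A_r$, and fix a density $f_*$ in it. Any mixture $f$ of densities from $\Omega$ satisfies $\int_Q|f-f_*|\le n^{-2}$. Therefore

$$\int\sqrt{ff_0}\le\int\sqrt{f_*f_0}+\int_Q\sqrt{|f-f_*|f_0}+\sqrt{F_0(Q^c)}\le1-\frac{r^2}2+\frac2n .$$

We now argue as in Walker (2004) and Xing and Ranneby (2008). If $I_k(\Omega)>0$, then $I_{k+1}(\Omega)=I_k(\Omega)f(X_{k+1})/f_0(X_{k+1})$, where $f$ is such a mixture and depends only on $X_1,\dots,X_k$. Successive conditioning yields $E\,I_n(\Omega)^{1/2}\le e^{2-nr^2/2}$. Summing over the classes gives

$$E\,I_n\big(A_r\cap\{\kappa(S)\le m\}\big)^{1/2}\le\exp\big(Cn\varepsilon_n^2(\log n)^{d+1+d/\tau}-nr^2/2\big).$$

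For the radius $r$ in (ii), with $M$ large, this is at most $e^{-2n\varepsilon_n^2}$. Markov's inequality and (2) finish the proof. □

*Proof of Theorem 3.* Fix $0<\varepsilon<1$ and put $\gamma=\varepsilon^2/20$. Since $F_0$ does not dominate $\gamma G$, there is a continuous $\psi:\mathbb R^d\to[0,1]$ with $\int\psi\,dF_0<\gamma\int\psi\,dG$. Choose $s_0>0$ and $0<\delta\le\gamma$ so that

$$\gamma\int\psi\,(\phi_s*G)\ge\int\psi\,dF_0+2\delta\qquad\text{for }s<s_0. \tag{9}$$

By (5) there is $h>0$ such that averaging over dyadic cubes of any fixed side at most $hs$ changes $\phi_s(\cdot-z)$ by at most $\gamma/2$ in $L^1$. Take the side in $(hs/2,hs]$ and keep only the cubes within a large fixed multiple of $s$ from $z$. This approximates $\phi_s(\cdot-z)$ within $\gamma$ by a linear combination of at most $k_1$ indicators of dyadic cubes, where $k_1$ does not depend on $s$ or $z$.

Fix also a dyadic grid of side at most $hs_0$ whose averaging operator $T$ satisfies $\|f_0-Tf_0\|_1\le\gamma$. Let $Q$ be a union of finitely many, say $k_2$, of its cubes, with $F_0(Q^c)\le\gamma$. Put

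$$\mathcal D_m=\mathcal T(k_1m+k_2)\cup\big\{\{\psi>u\}:u\in\mathbb Q\big\}.$$

This class has VC dimension $O(m)$. Call the component $j$ *fine* if $p_j\le1/m$ and $s_j<s_0$. Condition on $\lambda$, and let $w$ be the total weight of the fine components.

Suppose first that $w\ge\gamma$. By (9), the contribution of the fine components to $\int\psi\,dF$ has mean at least $\int\psi\,dF_0+2\delta$. The other components contribute a nonnegative amount. By Hoeffding's inequality, $\int\psi\,d(F-F_0)>\delta$ with conditional probability at least $1-e^{-2\delta^2m}$. Integrating over the level sets of $\psi$ shows that then $\|F-F_0\|_{\mathcal D_m}\ge\delta$.

Suppose next that $w<\gamma$. We construct a function $v$ from $f-f_0$ in three steps:

1. Discard the fine components.
2. Replace each of the at most $m$ components with $p_j>1/m$ by its approximation with $k_1$ cubes.
3. Apply $1_QT$ to the remaining components and to $f_0$.

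Then $\int_Q|f-f_0-v|\le3\gamma$, and both $Q$ and $Q\cap\{v>0\}$ belong to $\mathcal D_m$. If $\|F-F_0\|_{\mathcal D_m}<\delta$, inequality (6) gives $H(f_0,f)^2\le16\gamma<\varepsilon^2$.

Integrating over $\lambda$, we obtain

$$\Pi\big(A_\varepsilon\cap\{\|F-F_0\|_{\mathcal D_m}<\delta\}\big)\le e^{-2\delta^2m}.$$

Apply Lemma 1 with $\Omega_m=A_\varepsilon$ and conclude as in the proof of Theorem 1. □

*Proof of Theorem 4.* As in the counterexample of Barron et al. (1999), we use rough densities whose average is close to $f_0$. Write $\Pi_\lambda$ for the prior given $\lambda$. We begin with two observations.

First, for proper weights in Model I, expand $\prod_if(X_i)$ and keep only the terms with distinct indices. This gives

$$\int R_n\,d\Pi_\lambda\ge\pi_n(p)\,R_n(\phi_S*G). \tag{10}$$

For $k\ge n^2$ equal weights we have $\pi_n(p)\ge1/2$.

Second, let $\Sigma_0$ be singular and let $k$ be fixed. As $\sigma\to0$,

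$$\sup\Big\{\int\sqrt{ff_0}:\ f\text{ is a mixture of }k\text{ translates of }N(0,\Sigma_0+\sigma^2I)\Big\}\to0. \tag{11}$$

Indeed, such mixtures put mass tending to one on $k$ slabs of width $\sqrt\sigma$ orthogonal to a null vector of $\Sigma_0$. The $F_0$-measure of these slabs tends to zero uniformly in their position.

(i) Let $g$ be the uniform density and put $g_\sigma=\phi_\sigma*g$. We shall give probability $2^{-j}$ to a bandwidth $\sigma_j$, chosen inductively, starting from $\sigma_0=1$ and $n_0=0$.

There is $c_j>0$ such that every mixture with $\sigma\ge\sigma_{j-1}$ gives $[0,1]^d$ mass at most $e^{-c_j}$. Each such mixture has $E\,R_n(f)\le e^{-c_jn}$. By the hypothesis on $\pi_n$ we can choose $n_j>n_{j-1}$ with

$$e^{-c_jn_j}\le4^{-j}b_j,\qquad\text{where }b_j=2^{-j-1}\pi_{n_j}.$$

As $\sigma\to0$, we have $R_{n_j}(g_\sigma)\to1$ almost surely. Since $P$ is discrete, we also have $H(g,\phi_\sigma*P)\to\sqrt2$ for almost every $P$. Choose $\sigma_j\le\sigma_{j-1}/2$ so small that

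- $R_{n_j}(g_{\sigma_j})\ge1/2$ with probability at least $1-2^{-j}$, and
- $\Pr(\phi_\sigma*P\notin A_1)\le4^{-j}b_j$ for all $\sigma\le\sigma_j$.

By (10) and the Borel-Cantelli lemma, almost surely $I_{n_j}\ge b_j$ for all large $j$. On the other hand $E\,I_{n_j}(A_1^c)\le2\cdot4^{-j}b_j$. Hence $\Pi_{n_j}(A_1)\to1$ almost surely.

It remains to check the support. For every $\eta>0$ the event $\{p_1<\eta\}$ has positive probability, since otherwise $\pi_n$ would decay exponentially. Given weights in this event, $\phi_\sigma*P(x)$ has mean $g_\sigma(x)$ and variance at most $\eta\|\phi_\sigma\|_\infty^2$. On the cube it is bounded below by a positive constant depending only on $\sigma$. So the conditional mean of $K(g,\phi_\sigma*P)$ is at most $K(g,g_\sigma)+C_\sigma\sqrt\eta$. By dominated convergence $K(g,g_{\sigma_j})\to0$, and therefore $g$ is in the Kullback-Leibler support.

(ii) Let $I_n'$ correspond to $\rho'$. That prior has no atom at $f_0$, so by the strong law of large numbers the law it induces on $(X_1,X_2,\dots)$ is singular to $F_0^\infty$. Hence $I_n'\to0$ almost surely. Choose increasing $n_j$ such that $I'_{n_j}\le4^{-j}$ with probability at least $1-2^{-j}$.

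Let $\lambda_j$ have $n_j^2$ equal weights and covariance $\Sigma_0+\sigma_j^2I$. Its mean density is $\phi_{\sigma_j}*f_0$. Choose $\sigma_j$ so small that $R_{n_j}(\phi_{\sigma_j}*f_0)\ge1/2$ with probability at least $1-2^{-j}$, and that $\Pi_{\lambda_j}(A_1)=1$. The latter is possible by (11). Put

$$\rho=\tfrac12\rho'+\tfrac12\sum_j2^{-j}\delta_{\lambda_j}.$$

Then $f_0$ remains in the Kullback-Leibler support. By (10), almost surely for all large $j$ we have $I_{n_j}\ge2^{-j-3}$ and $I_{n_j}(A_1^c)\le4^{-j}$. Thus $\Pi_{n_j}(A_1)\to1$.

(iii) The measure $G$ has a density $g$, and we may write $f_0=tg+(1-t)f_1$ with $0<t<1$. Since $f_1\le f_0/(1-t)$, we have $K(f_1,\phi)<\infty$. All hyperparameters below are finite lists of weights and scales.

We claim that if $K(u,\phi)<\infty$ and $\eta>0$, then some list $\lambda$ satisfies $\Pi_\lambda(K(u,f)<\eta)>0$. To see this, take finite normal mixtures $u_k\to u$ almost everywhere. For $0<w<1$, the reverse Fatou lemma gives

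$$\limsup_kK\big(u,(1-w)u_k+w\phi\big)\le-\log(1-w).$$

Moreover $K(u,\phi)<\infty$ implies that $u$ has a finite second moment, so the divergence is continuous in the locations. The claim follows because $G$ has full support.

Take lists $\lambda_j$ with $\Pi_{\lambda_j}(K(f_0,f)<1/j)>0$. This property persists if we add a component of sufficiently small weight $w$, whatever its scale. Choose that scale so small that, wherever the component is located, it puts at least half its mass on $2^d$ dyadic cubes of total $F_0$-measure at most $w/4$. Then $\|F-F_0\|_{\mathcal T(2^d)}\ge w/4$ for every density drawn from $\Pi_{\lambda_j}$. By Lemma 1 there are $c_j>0$ such that, for each $j$, with probability tending to one as $n\to\infty$,

$$\sum_{i<j}\int R_n\,d\Pi_{\lambda_i}\le e^{-2c_jn}. \tag{12}$$

Take next a list $\lambda_j^*$ with $\Pi_{\lambda_j^*}(u:K(f_1,u)<c_j)>0$. For such $u$, convexity gives $K(f_0,tg+(1-t)u)<c_j$. By the strong law and Fatou's lemma,

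$$e^{c_jn}\int R_n\big(tg+(1-t)u\big)\,\Pi_{\lambda_j^*}(du)\to\infty\quad\text{almost surely}.$$

Fix $n_j>n_{j-1}$ with $e^{-c_jn_j}\le4^{-j}$. Take it so large that at $n=n_j$, with probability greater than $1-2^{-j}$, the last expression exceeds $2$ and (12) holds.

Form a list $\lambda_j'$ by multiplying the weights of $\lambda_j^*$ by $1-t$ and adding $n_j^2$ components of weight $t/n_j^2$ and scale $s$. The expansion that gave (10) shows that

$$\int R_{n_j}\,d\Pi_{\lambda_j'}\ge\frac12\int R_{n_j}\big(t\,\phi_s*g+(1-t)u\big)\,\Pi_{\lambda_j^*}(du).$$

As $s\to0$ we have $\phi_s*g\to g$ almost everywhere. By Fatou's lemma, for small $s$ there is probability greater than $1-2^{-j}$ that both (12), at $n=n_j$, and

$$\int R_{n_j}\,d\Pi_{\lambda_j'}\ge e^{-c_jn_j} \tag{13}$$

hold. By (11), every density drawn from $\Pi_{\lambda_j'}$ satisfies $\int\sqrt{ff_0}\le\sqrt{1-t}+o(1)$ as $s\to0$, uniformly in the locations. Since $2-2\sqrt{1-t}>t$, we may also arrange that $\Pi_{\lambda_j'}(A_{\sqrt t})=1$.

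Finally, let $\rho$ be proportional to

$$\sum_j\big(2^{-j}\delta_{\lambda_j'}+a_j\delta_{\lambda_j}\big),\qquad a_j=2^{-j}\min_{i\le j}e^{-2c_in_i}.$$

The lists $\lambda_j$ put $f_0$ in the Kullback-Leibler support. By Markov's inequality,

$$\sum_{i\ge j}a_i\int R_{n_j}\,d\Pi_{\lambda_i}\le e^{-2c_jn_j}$$

except with probability at most $2^{1-j}$. Combining this with (12), (13) and the Borel-Cantelli lemma, we obtain, almost surely for all large $j$,

$$\Pi_{n_j}\big(A_{\sqrt t}^c\big)\le\frac{2e^{-2c_jn_j}}{2^{-j}e^{-c_jn_j}}\le2^{1-j}.\qquad\square$$

*Proof of Theorem 5.* The reference prior $\Pi'$ satisfies (2) with $\varepsilon_n=\sqrt3\,n^{-\beta/(2\beta+d)}(\log n)^{t_0}$. We transfer this bound to $\Pi$.

Group the observations by component. Writing $\varphi_\Sigma$ for the $N(0,\Sigma)$ density, we have

$$I_n=\sum_{\mathcal C}q(\mathcal C)\int\prod_{C\in\mathcal C}\Big(\int\prod_{i\in C}\frac{\varphi_\Sigma(X_i-z)}{f_0(X_i)}\,G(dz)\Big)\mu(d\Sigma),$$

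where $\mathcal C$ runs over the partitions of $\{1,\dots,n\}$. The integral $I_n'$ for $\Pi'$ has the same form, with $G'$, $\mu'$ and $q'=\prod_j(n_j-1)!/n!$.

Under $q'$ the number $|\mathcal C|$ of blocks is a sum of independent Bernoulli$(1/i)$ variables, $1\le i\le n$. Hence $E\,2^{|\mathcal C|}=n+1$. Put $k=\lceil4n\varepsilon_n^2\rceil$. The terms of $I_n'$ with $|\mathcal C|>k$ have total expectation at most $(n+1)2^{-k}=o(e^{-n\varepsilon_n^2})$. So, with probability tending to one, the other terms sum to at least $e^{-n\varepsilon_n^2}/2$.

By (4) and the two domination assumptions, each term of $I_n$ with $|\mathcal C|\le k$ is at least $n^{-Ck}b^{k+1}$ times the corresponding term of $I_n'$. Thus $\Pi$ satisfies (2) with a multiple of $\varepsilon_n\sqrt{\log n}$ in place of $\varepsilon_n$. A $\beta$-smooth density satisfies the tail condition of Theorem 2(ii), and that theorem gives the result. □
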